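# Minimax Individual Regret in Asynchronous Multi-Agent Online Learning with Proximity Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider a network of online learners whose neighboring actions must satisfy convex proximity constraints. Existing guarantees control only the total cost of the network. We determine when, and at what rate, every agent can have sublinear regret against its own unconstrained best action while every constraint is respected. The answer depends on the mismatch $\Delta$, which measures how far the agents' running optima are from being jointly feasible. Over all networks, the minimax rate with delay $\tau$ is $(\tau T^2)^{1/3}+\sqrt{T\Delta}$, up to a factor logarithmic in the network size. It is attained by an asynchronous algorithm in which neighbors exchange only their actions. For a network of fixed size and actions of arbitrary dimension, the minimax rate is $T^{5/8}+T^{2/5}\Delta^{3/5}$, up to a factor $T^{o(1)}$. Thus even two agents whose optima are compatible at all times cannot both keep the $\sqrt T$ regret that each has alone. We also find the optimal trade-off between average and worst-agent regret in large networks.**

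## I. Introduction

Sensors, robots and mobile devices often learn related but different models. Forcing them to agree can harm their individual performance. For this reason Koppel, Sadler and Ribeiro [2] replaced consensus with proximity constraints, which ask neighboring actions only to be close. The natural test of this idea is whether, when the proximity model is correct, an agent can obey it and still learn as it would alone.

Bedi, Koppel and Rajawat [1] studied proximity constraints under adversarial losses and delayed gradients. Their formulation asks that each agent's own regret, and each pairwise violation, grow sublinearly. Their theorems, however, concern the total cost. They prove $\mathcal O(\sqrt T)$ network regret with $\mathcal O(T^{3/4})$ violation, and $\mathcal O(T^{3/4})$ network regret with no long-run violation. Individual regrets can be negative, so a bound on their sum allows one agent to lose linearly while another gains.

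Related work on constraints has the same feature. This includes results on long-term constraints [3]–[5], link failures [6] and coupled constraints [7]. In consensus problems one does bound a regret for each agent, but it is measured on the global loss [8]. To our knowledge, no existing result meets the individual objective stated in [1].

Some compatibility between the agents is necessary. Competing cumulative objectives are also known to be hard to satisfy online [9], [10]. Positive results exist for proper scoring rules applied to a shared outcome [11], and for benchmarks defined round by round [12]. The closest notion to ours is that of aligned objectives [13], [14], where finitely many fixed functions share an exact or approximate minimizer. Here the losses are adversarial, and the compatible point may move arbitrarily.

The contributions of this work are as follows.

- We give a decentralized asynchronous algorithm that bounds the regret of every agent and the violation of every edge. For given parameters, each bound involves only the delay of that agent or edge. The graph enters only through the logarithm of its size (Theorem 1).
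- We show that the resulting rate, with exponent $2/3$, is optimal for large networks, already for planar actions and the quadratic constraints of [1]. The algorithm also attains the optimal trade-off between average and worst-agent regret (Theorem 2).
- We show that for networks of fixed size the optimal exponent is $5/8$ (Theorems 3 and 4).

Sec. II formulates the problem and Sec. III develops the algorithm. Sec. IV states the bounds, Sec. V concludes, and the appendices contain the proofs.

*Notations:* All norms are Euclidean, $\mathcal P_{\mathcal X}$ is the projection onto $\mathcal X$, and $[s]_+=\max(s,0)$. Linear functionals are identified with vectors.

## II. Problem Formulation

Let $(\mathcal V,\mathcal E)$ be a connected undirected graph with $N\ge2$ agents and $M$ edges. In slot $t$, agent $i$ chooses $x_{i,t}\in\mathcal X$ and incurs a convex loss $f_{i,t}(x_{i,t})$. The function $f_{i,t}$ is revealed to that agent after a delay. Each edge $e=\{i,j\}$ has a convex proximity function $h_e$ and a tolerance $\gamma_e$. The feasible set is
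$$\mathcal K=\{x\in\mathcal X^N:\ h_e(x_i,x_j)\le\gamma_e\text{ for all }e=\{i,j\}\in\mathcal E\}.$$
The individual regrets and the violations are
$$R_{i,T}=\sum_{t=1}^Tf_{i,t}(x_{i,t})-\min_{x\in\mathcal X}\sum_{t=1}^Tf_{i,t}(x),\qquad V_{e,T}=\sum_{t=1}^T\big(h_e(x_{i,t},x_{j,t})-\gamma_e\big).\tag{1}$$
As in [1], the comparator of agent $i$ ignores the proximity constraints. The network discrepancy of [1] is $\mathrm{ND}_T=\sum_e[V_{e,T}]_+$.

To measure how well the proximity model fits the data, define
$$Y_{i,t}(v)=\sum_{s\le t}f_{i,s}(v_i)-\min_{x\in\mathcal X}\sum_{s\le t}f_{i,s}(x),\qquad \Delta_T=\max_{t\le T}\ \min_{u\in\mathcal K}\ \max_i\ Y_{i,t}(u).\tag{2}$$
We call $\Delta_T$ the *mismatch*, and write $u_t$ for a minimizer in (2) at time $t$. Zero mismatch means that, at every time, the agents have best actions in hindsight that are jointly feasible. Nothing is assumed about how $u_t$ moves.

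Given $T$ and $0\le\Delta\le T$, an algorithm *achieves level $B$* if
$$\mathbb E R_{i,T}\le B\quad\text{and}\quad\mathbb E V_{e,T}\le B$$
for all agents, all edges and all loss sequences with $\Delta_T\le\Delta$. Our lower bounds use this weak requirement and allow randomized, centralized algorithms. Our upper bounds are deterministic.

**Example (Estimation of a moving field).** Let a field $\theta_t\in\mathcal K$ vary arbitrarily. Sensor $i$ observes $H_i\theta_{i,t}+n_{i,t}$, where $H_i$ may be singular, and has loss $\|H_i(x-\theta_{i,t})-n_{i,t}\|^2$. The running mean of the field lies in $\mathcal K$. Using it in (2) gives
$$\Delta_T\le\max_{i,t}\ t^{-1}\Big\|\sum_{s\le t}n_{i,s}\Big\|^2 .$$
The mismatch is therefore zero without noise. For independent, bounded, zero-mean noise it is $\mathcal O(\log NT)$ with high probability.

## III. Algorithm Development

We treat agents and edges alike, and call each $a\in\mathcal V\cup\mathcal E$ a *party*. Agent $i$ has loss $\ell_{i,t}=f_{i,t}$ on $\mathcal X_i=\mathcal X$. Edge $e$ has loss $\ell_{e,t}=[h_e-\gamma_e]_+$ on $\mathcal X_e=\mathcal X^2$. We write $x_a$ for the coordinates of $x$ that concern $a$, and $\|x\|_a=\|x_a\|$. The notation $a\ni i$ means that $a$ is agent $i$ or an edge incident to it.

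Define $R_{a,t}$ and $Y_{a,t}$ from $\ell_{a,t}$ as in (1) and (2). For an edge, $Y_{e,t}$ vanishes on $\mathcal K$. Its regret $R_{e,T}\ge V_{e,T}$ is the total violation, with no cancellation between slots. For every party and every $v$,
$$R_{a,t}-R_{a,t-1}=\ell_{a,t}(x_t)-\ell_{a,t}(v)+Y_{a,t}(v)-Y_{a,t-1}(v).\tag{3}$$

Let $\tau_a$ bound the delay of party $a$. Fix $\beta>0$ and a positive probability vector $\pi$ on the parties, and set $\eta_a=\sqrt{\beta\tau_a}$. For $t\le0$ put $\ell_{a,t}=0$ and $x_t=x_0$. With $g_{a,t}$ a subgradient of $\ell_{a,t}$ at $x_{a,t}$, the updates are
$$z_{a,t}=\mathcal P_{\mathcal X_a}\big[x_{a,t-\tau_a}-\eta_a\,g_{a,t-\tau_a}\big],\tag{4}$$
$$w_{a,t}=\pi_a\exp\big(\beta R_{a,t-\tau_a}-\eta_a(4\beta t+1)\big),\tag{5}$$
$$x_{i,t}=\frac{\sum_{a\ni i}(w_{a,t}/\eta_a)\,[z_{a,t}]_i}{\sum_{a\ni i}w_{a,t}/\eta_a}.\tag{6}$$
Each party proposes a gradient step from a stale action. Parties with more regret get more weight in the compromise.

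**Algorithm 1** Regret-Weighted Asynchronous Descent

For $t=1,\dots,T$, each agent $i$ in parallel:

1. Computes (4) and (5) for itself and for its incident edges. The two endpoints of an edge use the same subgradient rule.
2. Plays the action (6) and sends it to its neighbors.
3. Stores the losses and neighbor actions that have arrived.

No dual variables are transmitted, and the weights need no global normalization. To evaluate its regret, an agent minimizes its own cumulative loss, which is a local convex problem.

The ingredients have precedents. Restarting from a stale action follows the interleaving idea of [15]. Exponential weights on violations and on competing objectives appear in [5] and [12].

## IV. Regret Bounds

**Assumption 1** *The set $\mathcal X$ is compact and convex, $\mathcal X^2$ has diameter at most one, and $\mathcal K\neq\emptyset$. All $f_{i,t}$ and $h_e$ are convex and have subgradients of norm at most one.*

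**Assumption 2** (Delay model) *There are known integers $1\le\tau_a\le\tau\le T$ as follows. Agent $i$ learns $f_{i,t}$ before acting in slot $t+\tau_i$. A message sent over edge $e$ in slot $t$ arrives before the actions of slot $t+\tau_e$. Losses and messages carry their slot index. Within these limits the delays are arbitrary.*

Other diameters and Lipschitz constants are handled by rescaling. The minimum of a cumulative loss changes in slot $t$ by an amount between $\min\ell_{a,t}$ and $\max\ell_{a,t}$. Hence
$$|R_{a,t}-R_{a,t-1}|\le1,\qquad|Y_{a,t}(v)-Y_{a,t-1}(v)|\le1.\tag{7}$$

We begin with a one-slot comparison against a slowly moving point, in the spirit of [16].

**Lemma 1** *Let $v_t\in\mathcal X^N$ satisfy $\|v_t-v_{t-1}\|_a\le2\beta$ for all $a$ and all $t\le T$. Put*
$$S_{a,t}=\frac1{2\eta_a}\sum_{k=t-\tau_a+1}^{t}\|x_k-v_k\|_a^2\ \in\ \Big[0,\frac{\eta_a}{2\beta}\Big].$$
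*Then for $1\le t\le T$,*
$$\sum_aw_{a,t}\Big[\ell_{a,t-\tau_a}(x_{t-\tau_a})-\ell_{a,t-\tau_a}(v_t)+S_{a,t}-S_{a,t-1}-\tfrac52\eta_a\Big]\le0 .$$

**Theorem 1** *Let $1/T\le\beta\le1/(64\tau)$ and $b_a=6T(\sqrt{\beta\tau_a}+\beta\Delta_T)$. For every loss sequence, Algorithm 1 satisfies*
$$\sum_a\pi_a\,e^{\beta(R_{a,T}-b_a)}\le1.\tag{8}$$
*In particular, $R_{a,T}\le b_a+\beta^{-1}\log(1/\pi_a)$ for every agent and every edge.*

The difficulty is that the weights change, so a regret bound for the weighted losses does not directly control any single agent. We compare the algorithm with a discounted average of the *future* points $u_t$. As in the be-the-leader argument [17], this comparator gains by moving. When the discount rate is at least the rate at which the weights fall, the gain pays for their change.

### A. Tuning and zero network discrepancy

Write $B_*=(\tau T^2)^{1/3}+\sqrt{T\Delta}$ and $\Lambda=\log(N+M)$.

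**Corollary 1** *Suppose $\Delta_T\le\Delta$.*

*(a) Algorithm 1 can be tuned so that every party has $R_{a,T}\le B_1$, where*
$$B_1=\mathcal O\big((\tau T^2\Lambda)^{1/3}+\sqrt{T\Delta\Lambda}\big).$$

*(b) For $\max(B_*,64\tau)\le B\le T$, it can be tuned so that every party has $R_{a,T}=\mathcal O(B\log NT)$ and*
$$\frac1N\sum_iR_{i,T}=\mathcal O\big(T\sqrt{\tau/B}+T\Delta/B\big).\tag{9}$$

*(c) Suppose a point $x^\circ$ with $h_e(x^\circ_e)\le\gamma_e-\rho$ for all $e$ is known, where $\rho>0$. Then one can ensure $\mathrm{ND}_T=0$ and $R_{i,T}\le(1+1/\rho)B_1$ for every $i$.*

*Proof:* (a) Take $\pi$ uniform and $\beta=\min\{(\Lambda/T)^{2/3}\tau^{-1/3},\sqrt{\Lambda/(T\Delta)}\}$, which is at least $1/T$. If $\beta>1/(64\tau)$, then $(\tau T^2\Lambda)^{1/3}>T/8$ and the claim follows from (7).

(b) Take $\beta=1/B$, $\pi_i=(1-1/T)/N$ and $\pi_e=1/(MT)$. Then $b_a=\mathcal O(B)$. Jensen's inequality in (8) gives $N^{-1}\sum_i(R_{i,T}-b_i)\le2$.

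(c) Run Algorithm 1 internally and play $(1-\theta)x_t+\theta x^\circ$, with $\theta=\min\{1,B_1/(\rho T)\}$. By convexity, $V_{e,T}\le(1-\theta)B_1-\theta\rho T\le0$. Each regret grows by at most $\theta T$. ■

**Remark 1** If the mismatch is of order $T$, Algorithm 1 need not respect the constraints. The agents can guard against this. Theorem 1 applies at every horizon $t\ge1/\beta$, so a party whose regret exceeds $B_1$ has certified that $\Delta_T>\Delta$. It can flood an alarm, after which all agents switch to any method for the total cost. That method's network regret and discrepancy bounds then hold up to an additive $(N+M)(B_1+N\tau+1)$.

### B. Optimality in large networks

**Theorem 2** *There are absolute constants $c_0,c>0$ with the following property. Let $\tau+\Delta\le B\le c_0T$ and $N>T/B$. There is a network of $N$ agents with planar actions, feedback delays $\tau$, and constraints $\frac12\|x_i-x_j\|^2\le\gamma$ with $\gamma>0$, for which the following holds. Every algorithm that achieves level $B$ has, on some sequence with $\Delta_T\le\Delta$, an agent with*
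$$\mathbb ER_{i,T}\ge c\big(T\sqrt{\tau/B}+T\Delta/B\big).\tag{10}$$
*If $N\ge T$, the same bound holds for the average regret of the agents.*

At $B=B_*$ the right side of (10) is of order $B_*$. So whenever $N>T^{1/3}$ and $B_*\le c_0T$, the best achievable level is $\Omega(B_*)$. Parts (a) and (b) of Corollary 1 are thus optimal up to logarithmic factors.

When $\Delta=0$, the network regret is the sum of the individual regrets. Hence, for $N\ge T$, an algorithm with network regret $\mathcal O(N\sqrt{\tau T})$ must allow linear regret at some agent or linear violation on some edge.

### C. Networks of fixed size

The proof of Theorem 2 uses a fresh agent in every phase. With a bounded number of agents, the exponent changes.

**Theorem 3** *For every network, every $T$ and every $0\le\Delta\le T$, there is a deterministic algorithm with $x_t\in\mathcal K$ in every slot such that, whenever $\Delta_T\le\Delta$,*
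$$\max_iR_{i,T}\le C_{N,\tau}\big(T^{5/8}+T^{2/5}\Delta^{3/5}\big)\sqrt{\log2T}.$$
*The constant depends only on $N$ and $\tau$.*

This algorithm knows $\mathcal K$ and relays loss functions through the network. It is obtained by minimax duality, in the manner of [18], and we do not claim that it is efficient.

**Theorem 4** *For each $0<\varepsilon<1/5$ there is $c_\varepsilon>0$ with the following property. For all large $T$ and all $0\le\Delta\le T$, there is a problem with two agents, $\tau=1$, affine losses and a strictly feasible proximity constraint, on which every achievable level satisfies*
$$B\ge c_\varepsilon\big(T^{5/8-\varepsilon}+T^{2/5-\varepsilon}\Delta^{3/5+\varepsilon}\big).$$

The dimension of the actions in Theorem 4 grows with $T$. The bound extends to every graph by giving the other agents zero losses and void constraints.

**Remark 2** For fixed $N$ and $\tau$, the objective of [1] can therefore be guaranteed in general if and only if $\Delta=o(T)$. The maximum over time in (2) cannot be dropped. Every sequence in Appendix E has exactly compatible optima at time $T$, and yet these sequences force level $\Omega(T)$ when $\Delta=T$.

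## V. Conclusion

Proximity constraints are compatible with no regret for every agent exactly when the mismatch is sublinear, but the rate is polynomially worse than $\sqrt T$. With no mismatch, the optimal exponent is $5/8$ for a fixed network and $2/3$ uniformly over networks. The latter is attained by a local asynchronous algorithm. An efficient algorithm with exponent $5/8$ remains open, as does the rate when both the network and the dimension are fixed.

## Appendix A
## Proof of Lemma 1

Apply Jensen's inequality to (6) and sum over the agents:
$$\sum_a\frac{w_{a,t}}{\eta_a}\|x_t-v_t\|_a^2\le\sum_a\frac{w_{a,t}}{\eta_a}\|z_{a,t}-v_{a,t}\|^2 .\tag{11}$$
Fix $a$ and let $s=t-\tau_a$. Non-expansiveness of the projection and convexity give
$$\|z_{a,t}-v_{a,t}\|^2\le\|x_s-v_t\|_a^2-2\eta_a\big(\ell_{a,s}(x_s)-\ell_{a,s}(v_t)\big)+\eta_a^2 .$$
All distances in $\mathcal X_a$ are at most one, so
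$$\|x_s-v_t\|_a^2\le\|x_s-v_s\|_a^2+2\|v_t-v_s\|_a\le\|x_s-v_s\|_a^2+4\eta_a^2 .$$
Substitute both bounds in (11), divide by two, and use
$$S_{a,t}-S_{a,t-1}=\frac{\|x_t-v_t\|_a^2-\|x_s-v_s\|_a^2}{2\eta_a}.\qquad■$$

## Appendix B
## Proof of Theorem 1

Write $\Delta=\Delta_T$. If $\beta\Delta>1/6$, then $b_a\ge T\ge R_{a,T}$ and (8) is immediate. Assume $\beta\Delta\le1/6$, and note that $\eta_a\le1/8$.

*The comparator.* Choose any $u_0\in\mathcal K$. Define backwards
$$v_T=u_T,\qquad v_{t-1}=e^{-2\beta}v_t+(1-e^{-2\beta})u_{t-1}\quad(1\le t\le T),$$
and put $v_t=v_0$ for $t<0$. This sequence satisfies the hypothesis of Lemma 1.

Fix a party, drop its subscript where no confusion arises, and put
$$y_t=Y_{a,t-\tau_a}(v_t)\ge0,\qquad y'_t=Y_{a,t-1-\tau_a}(v_t),\qquad r_t=R_{a,t-\tau_a}-R_{a,t-1-\tau_a}.$$
By (7), $Y_{a,t-1-\tau_a}(u_{t-1})\le\Delta+\tau_a$. Convexity of $Y$ and the bound $e^{2\beta}-1\le3\beta$ then give
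$$e^{2\beta}y_{t-1}\le y'_t+3\beta\Delta+3\eta^2.\tag{12}$$

*The potential.* Let $W_{a,t}=w_{a,t}e^{-3\beta^2\Delta t}$ and
$$\Phi_t=\sum_aW_{a,t}\big(\beta^{-1}+S_t-y_t\big).$$
The ratio $q=W_{a,t-1}/W_{a,t}$ equals $e^{-\beta d}$, where $d=r_t-4\eta-3\beta\Delta\in[-2,1]$. Hence $(1-q)/\beta\le d$ and $1-\beta\le q\le e^{2\beta}$. Using (12) and $\beta S_{t-1}\le\eta/2$,
$$\begin{aligned}\Phi_t-\Phi_{t-1}&=\sum_aW_{a,t}\Big[\frac{1-q}\beta+S_t-qS_{t-1}-y_t+qy_{t-1}\Big]\\&\le\sum_aW_{a,t}\Big[r_t-y_t+y'_t+S_t-S_{t-1}-\tfrac72\eta+3\eta^2\Big].\end{aligned}$$
By (3), $r_t-y_t+y'_t=\ell_{a,t-\tau_a}(x_{t-\tau_a})-\ell_{a,t-\tau_a}(v_t)$. Also $3\eta^2\le\eta$, and $W_{a,t}/w_{a,t}$ is the same for all parties. Lemma 1 therefore gives $\Phi_t\le\Phi_{t-1}$.

*The endpoints.* Initially $\beta\Phi_0\le\sum_a\pi_ae^{-\eta_a}(1+\eta_a/2)\le1$. At time $T$ we have $\beta y_T\le\beta(\Delta+\tau_a)\le1/2$, so $1-\beta y_T\ge e^{-2\beta(\Delta+\tau_a)}$. Moreover $R_{a,T}\le R_{a,T-\tau_a}+\tau_a$. Thus $\beta\Phi_T\le1$ yields (8) with $b_a$ replaced by
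$$4\eta_aT+\eta_a/\beta+3\tau_a+3\beta\Delta T+2\Delta .$$
Since $1/\beta\le T$ and $\tau_a=\eta_a^2/\beta\le\eta_aT/8$, this quantity is at most $b_a$. ■

## Appendix C
## Proof of Theorem 2

Take $\mathcal X=[-1,1]^2$ with coordinates $(y,z)$, $h(x,x')=\frac12\|x-x'\|^2$ and $\gamma=2$. Shrinking the space by 4 and dividing all functions by 16 enforces Assumption 1 and changes only constants.

Let $m$ be the least multiple of $\tau$ with $m\ge C_1B$, where $C_1$ is a large absolute constant. Put $n=\lfloor T/(3m)\rfloor$, so that $T/(6m)\le n<N$ when $c_0$ is small. The graph is complete bipartite, between $n$ *special* agents and $N-n$ *ordinary* agents.

*The losses.* In every slot, each ordinary agent has the loss $1-y$ and each special agent has the loss $1+y$. We add losses in $z$ during $n$ phases. Phase $k$ has three stages of $m$ slots each.

1. All ordinary agents receive $\xi_tz$. The signs $\xi_t$ are constant on blocks of $\tau$ slots, and uniform and independent across blocks. Let $G_k$ be their sum and $s_k\in\{\pm1\}$ its sign, with $s_k=1$ if $G_k=0$.
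2. All ordinary agents receive $-(G_k/m)z$, and special agent $k$ receives $s_kz$.
3. Special agent $k$ receives $-s_kz$.

At any time, all nonzero cumulative coefficients of $z$ have the same sign. A common $z$, with $y=1$ for ordinary agents and $y=-1$ for special agents, is then feasible and optimal for everyone. So $\Delta_T=0$.

We also use a second instance, in which stage 1 has no $z$-losses and $G_k:=(-1)^k\Delta/2$. The cumulative coefficient of an ordinary agent then stays in $[0,\Delta/2]$. Taking the $z$ preferred by the current special agent shows that $\Delta_T\le\Delta$.

Put $\nu^2=\mathbb EG_k^2$, so that $\nu=\sqrt{\tau m}$ or $\nu=\Delta/2$. In both instances $\nu\le m/\sqrt{C_1}$. Also $\mathbb EG_k^4\le3\nu^4$, so Hölder's inequality gives $\mathbb E|G_k|\ge\nu/2$.

*The loss in one phase.* Fix an ordinary agent $i$, and let $Z_k$ be its total $z$-loss in phases $1,\dots,k$. In stage 2 of phase $k$, put
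$$p_t=1+s_kz_{i,t},\qquad q_t=1+s_kz_{k,t},$$
both in $[0,2]$. Let $\bar p$ be the mean of $p_t$ over that stage. Because of the delay, stage 1 has expected $z$-loss zero. Hence
$$\mathbb E(Z_k-Z_{k-1})=\mathbb E\big[|G_k|(1-\bar p)\big].\tag{13}$$
We show by induction that (13) is at least $\nu/4$. The induction hypothesis and (13) give $\mathbb EZ_k\ge-\nu$.

Consider the sequence obtained by deleting all $z$-losses after stage 2 of phase $k$. It still has $\Delta_T\le\Delta$, and the play up to that point is unchanged. Let $O,O'$ be the total $y$-losses of agents $i$ and $k$ on this sequence. Then
$$R_{i,T}\ge O+Z_k,\qquad R_{k,T}=O'+\sum q_t,\qquad V_{\{i,k\},T}\ge\tfrac12\sum(p_t-q_t)^2-2(O+O'),$$
where the sums run over stage 2. The last bound uses $\frac12(2-o)^2-2\ge-2o$, with $o$ the sum of the two $y$-losses in a slot.

Put $\kappa=1/32$ and use $\frac12(p-q)^2\ge\kappa(p-q)-\kappa^2/2$. Since the algorithm achieves level $B$,
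$$5B\ge\mathbb E\big[V_{\{i,k\},T}+2R_{i,T}+2R_{k,T}\big]\ge\kappa m\,\mathbb E\bar p-\tfrac12\kappa^2m-2\nu .$$
For $C_1$ large, this gives $\mathbb E\bar p\le\kappa$ and so $\mathbb E\bar p^2\le1/16$. By the Cauchy–Schwarz inequality, $\mathbb E[|G_k|\bar p]\le\nu/4$. This completes the induction.

*Conclusion.* On the full sequence, every ordinary agent has expected regret at least $n\nu/4$. The instance with the larger $\nu$ gives (10). Each special agent has regret at least $-2m$, so their total is at least $-T$. For $N\ge T$, the expected average regret is therefore at least $n\nu/8-1\ge n\nu/16$, since $\nu\ge\sqrt{C_1}$. These bounds hold on average over the signs, and hence for some fixed sequence. ■

## Appendix D
## Proof of Theorem 3

By relaying, all agents know the losses of slot $t$ before slot $t+H$, where $H=N\tau$. They can therefore execute any *strategy*, meaning a rule that maps the losses up to slot $t-H$ to a point $x_t\in\mathcal K$.

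The strategies form a convex set that is compact in the product topology. For a fixed loss sequence, each regret is a continuous convex function of the strategy. By compactness, it suffices to meet the bound on finitely many sequences with $\Delta_T\le\Delta$. By the minimax theorem, it then suffices to solve the following problem. Given a finitely supported joint law of such a sequence and an agent $I$, find a strategy for which $\mathbb ER_{I,T}$ obeys the bound.

*Posterior weights.* Let $\mathcal F_t$ be generated by the losses up to slot $t$, and put
$$w_{i,t}=\mathbb P(I=i\mid\mathcal F_t)+1/T\in[1/T,2].$$
The vector $w_t$ is a martingale. Divide time into $n=\lceil T/m\rceil$ blocks ending at $t_k=\min(km,T)$, and write $\omega_k=w_{t_k}$. Regard $R_t$ and $Y_t(v)$ as vectors indexed by the agents. Since $R_{i,T}\ge-T$,
$$\mathbb ER_{I,T}\le N+\mathbb E\,w_T\cdot R_T=N+\sum_k\mathbb E\,\omega_k\cdot(R_{t_k}-R_{t_{k-1}}).\tag{14}$$

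*The strategy.* Write $w\circ g=(w_ig_i)_i$. Fix $\delta>0$, play a fixed point of $\mathcal K$ for $t\le H$, and then play
$$x_t=\mathcal P_{\mathcal K}\big[x_{t-H}-\delta^{-1}w_{t-H}\circ g_{t-H}\big].$$
We use the standard bound for gradient descent [16]. If $\theta_1\in\mathcal K$, $\theta_{k+1}=\mathcal P_{\mathcal K}[\theta_k-p_k/\delta]$, and $v_k\in\mathcal K$ changes value at most $J$ times, then
$$\sum_k\langle p_k,\theta_k-v_k\rangle\le\frac{N\delta(J+1)}2+\frac1{2\delta}\sum_k\|p_k\|^2.\tag{15}$$
This follows by telescoping $\|\theta_k-v_k\|^2\le N$ on each interval where $v_k$ is constant. It holds pathwise, so the comparators may depend on the future.

*Comparison with a switching sequence.* Let $v_1,\dots,v_n\in\mathcal K$ change value $J$ times. For $t$ in block $k$, put $\xi_t=(\omega_k-w_t)\circ g_t$, and let $\Xi_k$ be the sum of $\xi_t$ over the block. By (3) and convexity,
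$$\omega_k\cdot(R_{t_k}-R_{t_{k-1}})\le\sum_t\langle w_t\circ g_t,x_t-v_k\rangle+\sum_t\langle\xi_t,x_t\rangle-\langle\Xi_k,v_k\rangle+\Gamma_k,$$
where $\Gamma_k=\omega_k\cdot\big(Y_{t_k}(v_k)-Y_{t_{k-1}}(v_k)\big)$. We sum over $k$ and bound the first three terms.

The first is bounded by applying (15) to each of the $H$ interleaved subsequences of $x_t$. The second has mean zero, since $\mathbb E[\xi_t\mid\mathcal F_t]=0$.

For the third, apply (15) with $p_k=\Xi_k$. The iterate $\theta_k$ is $\mathcal F_{t_{k-1}}$-measurable, so $\mathbb E\langle\Xi_k,\theta_k\rangle=0$. Orthogonality of martingale increments gives
$$\sum_k\mathbb E\|\Xi_k\|^2\le m^2\sum_k\mathbb E\|\omega_k-\omega_{k-1}\|^2\le m^2 .$$
Together with (14) and $\|w_t\circ g_t\|^2\le4N$, these bounds yield
$$\mathbb ER_{I,T}\le N+\frac{4NT+m^2}{2\delta}+\mathbb E\Big[HN\delta(J+1)+\sum_k\Gamma_k\Big].\tag{16}$$

*Choice of the comparators.* Regrouping gives
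$$\sum_k\Gamma_k=\omega_n\cdot Y_T(v_n)+\sum_{k<n}\big[\omega_k\cdot Y_{t_k}(v_k)-\omega_{k+1}\cdot Y_{t_k}(v_{k+1})\big].\tag{17}$$
Put $D=HN\delta+2N\Delta$ and $\varrho_k=\min\{1,\min_i\omega_{k+1,i}/\omega_{k,i}\}$. Set $v_n=u_T$ and proceed backwards, writing $y=\omega_{k+1}\cdot Y_{t_k}(v_{k+1})$.

- If $y\le\varrho_kD$, keep $v_k=v_{k+1}$. Since $Y\ge0$, the $k$th term of (17) is at most $(1/\varrho_k-1)y\le(1-\varrho_k)D$.
- Otherwise set $v_k=u_{t_k}$. The $k$th term plus the switching cost $HN\delta$ is at most $D-y\le(1-\varrho_k)D$.

So the bracket in (16) is at most $D\big(1+\sum_{k<n}(1-\varrho_k)\big)$.

For $s>0$ we have $[1-s]_+^2\le2(s-1-\log s)$. Apply this to the ratios $\omega_{k+1,i}/\omega_{k,i}$, each of which has mean one. The logarithms telescope, giving $\mathbb E\sum_k(1-\varrho_k)^2\le2N\log2T$. By the Cauchy–Schwarz inequality,
$$\mathbb ER_{I,T}\le N+\frac{4NT+m^2}{2\delta}+D\big(1+\sqrt{2nN\log2T}\big).$$

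Choose $\delta=\max(T^{3/8},\Delta)$ and $m=\lceil\delta^{4/5}T^{1/5}\rceil\in[\sqrt T,T]$. Both $m^2/\delta$ and $\delta\sqrt n$ are then $\mathcal O(\delta^{3/5}T^{2/5})$, and $\delta^{3/5}T^{2/5}\le T^{5/8}+T^{2/5}\Delta^{3/5}$. ■

## Appendix E
## Proof of Theorem 4

The adversary gives the two agents opposing losses, and then takes these losses back at a slightly different, random exchange rate. This changes their common cumulative loss in a way that the algorithm cannot exploit. We first describe these operations. We then construct a recursive device that uses them to lower the minimum of the cumulative loss. For a linear functional $L$ on a polytope, $L^*$ denotes its minimum.

### 1) The adversary

Actions are pairs $(y,z)\in[-1,1]\times\mathcal Z$, where $\mathcal Z$ is a polytope. The constraint is
$$|y_1-y_2|+\|z_1-z_2\|\le2 .$$
In every slot, agent 1 has the loss $1-y$ and agent 2 has the loss $1+y$. Each also receives a linear loss in $z$ of norm at most one. The radius of $\mathcal Z$ will be bounded in terms of $\varepsilon$, so rescaling to meet Assumption 1 affects only $c_\varepsilon$.

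The adversary keeps a weight $w$, initially $1/2$. Between operations, both agents have the same cumulative $z$-loss $L$. The adversary first gives both agents a functional $L_0$, in $\lceil\|L_0\|\rceil$ equal parts. It then uses two operations, each with a fresh uniform sign $\sigma$.

- *Noise.* Both agents receive $\sigma\psi$ for one slot, where $\|\psi\|\le1$.
- *Trade* with functional $\psi$, stake $\epsilon\le1/8$ and integer length $m\ge\max(1,\|\psi\|)$. For $2m$ slots, agents 1 and 2 receive $(1-w)\psi/(2m)$ and $-w\psi/(2m)$. Then $w$ becomes $w+\sigma\epsilon$. For $2m$ further slots they receive $-(1-w)\psi/(2m)$ and $w\psi/(2m)$, with the new $w$.

A trade replaces $L$ by $L+\sigma\epsilon\psi$. If it leaves $w$ outside $[1/4,3/4]$, the adversary halts, and all later $z$-losses are zero. Thus $w\in[1/8,7/8]$ throughout.

During a trade, the cumulative $z$-losses have the form $L+c_i\psi$ with $|c_i|\le1$. Suppose that every trade satisfies
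$$|\psi|\le L-L^*+\kappa\quad\text{on }\mathcal Z.\tag{18}$$
Then $L+c_i\psi\ge L^*-\kappa$ everywhere, while $L+c_i\psi\le L^*+\kappa$ at a minimizer $z^*$ of $L$. The pair $(1,z^*),(-1,z^*)$ is feasible, so $\Delta_T\le2\kappa$.

**Lemma 2** *Suppose all operations end by slot $T$, with final functional $L_T$, and always $\Delta_T\le\Delta$. Then every achievable level satisfies $\frac98B\ge L_0^*-\mathbb EL_T^*$.*

*Proof:* Weight the agents' $z$-losses in each slot by the current values of $w$ and $1-w$. The initial slots contribute at least $L_0^*$ in total. A noise slot contributes zero in expectation. A trade slot contributes
$$\pm w(1-w)\,\psi(z_1-z_2)/(2m)\ \ge\ -\|z_1-z_2\|/8 .$$
Since $w$ is a martingale, the current weights may be replaced in expectation by the final ones.

Let $O_1,O_2\ge0$ be the total $y$-losses. The violation satisfies $V\ge\sum_t\|z_{1,t}-z_{2,t}\|-O_1-O_2$. As $w_T\in[1/8,7/8]$, it follows that
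$$\mathbb E\big[w_TR_{1,T}+(1-w_T)R_{2,T}+V/8\big]\ge L_0^*-\mathbb EL_T^* .$$
The signs determine both the loss sequence and $w_T$. Conditioning on them bounds the left side by $9B/8$. ■

### 2) Pumps and cells

A *pump of capacity $n$* consists of a polytope $\mathcal C$, an initial functional $L_0$, and a list of trades divided into $n$ consecutive *calls*. The stakes and lengths of the trades are fixed in advance. Before each call, the user declares it *active* or *idle*. The pump chooses each $\psi$ from the past, with $\|\psi\|$ at most the length of the trade.

The following must hold for all declarations and all signs.

- **(P1)** On $\mathcal C$, trades in active calls satisfy $|\psi|\le L-L^*+1$. Trades in idle calls satisfy $|\psi|\le L-L^*$.
- **(P2)** No trade increases $L^*$. It falls by exactly one over an active call, and is unchanged over an idle call.

The *cost* of a pump is $\|L_0\|$ plus the sum of the lengths. Its *risk* is the sum of the squared stakes.

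From a pump and a scale $g>0$ we build a *cell*. Its polytope is
$$\mathrm{conv}\big((\{1\}\times\mathcal C\times\{0\})\cup(\{-1\}\times\{0\}\times\mathcal C)\big),$$
with coordinates $(\zeta,p^+,p^-)$. The two generating sets are its *sides*. Each side runs its own copy of the pump, with functional $L^\pm$. The functional of the cell is
$$L=s\zeta+gL^+(p^+)+gL^-(p^-),$$
where $s$ is a real coefficient. The minima on the sides are $\pm s+g(L^\pm)^*$, and $L^*$ is the smaller one. Their absolute difference is the *gap*.

The two copies can perform a call simultaneously with the same signs. The cell then sees trades with $\psi=g\psi^+(p^+)+g\psi^-(p^-)$.

**Lemma 3** *Let a cell perform a call that is idle on the side with the smaller minimum. Suppose that either the other side is also idle, or it is active and the gap is at least $2g$. Then every trade satisfies $|\psi|\le L-L^*$ on the cell, and $L^*$ is unchanged. The gap is unchanged in the first case and falls by $g$ in the second.*

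*Proof:* The claims about $L^*$ and the gap follow from (P2). So does the fact that the minimum on an active side stays at least $L^*+g$.

On each side, the other side's functionals vanish. So (P1) gives $|\psi|\le L-L^*$ on both sides, the extra $g$ on an active side being covered by the gap. The function $L-L^*-|\psi|$ is concave, so it is nonnegative on the convex hull. ■

### 3) The recursion

Let $\mu_0=3$ and $\mu_{j+1}=3-2/(2\mu_j-1)$. This sequence decreases to the fixed point $5/2$.

**Lemma 4** *For all integers $j\ge0$, $A\ge16$ and $n\ge1$, there is a pump of capacity $n$ whose polytope lies in the ball of radius $\sqrt{j+1}$ about the origin. It has stakes at most $2/A$, risk at most $4(j+1)/A$, and cost at most $C_{j,A}\,n^{\mu_j}$.*

*Proof:* Put $g=1/(An)$.

*Base case.* Let $d=\sqrt A\,n$, $\mathcal C=[-1/d,1/d]^{An^2}$ and $L_0=0$. Each call has $An$ trades of stake $g$ and length $\lceil d\rceil$. In an active call, each $\psi$ is $d$ times a previously unused coordinate. In an idle call, $\psi=0$. Each active trade has $|\psi|\le1$ and lowers $L^*$ by $g$. The risk is $1/A$ and the cost is $\mathcal O_A(n^3)$.

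*Inductive step.* Put
$$r=\lceil n^{4/(2\mu_j-1)}\rceil\le n,\qquad k=\lceil An^2/r\rceil .$$
Build cells of scale $g$ from the level-$j$ pump of capacity $2r$. Start each with $s=g/2$, so that its gap is $g$.

The new polytope is the product of $2k$ cells, shrunk by the factor $\sqrt{2k}$. It has radius at most $\sqrt{j+2}$. We keep the unshrunk coordinates, so the norms of functionals are multiplied by $\sqrt{2k}$. The functional $L$ is the sum of the cell functionals.

Group the cells into $k$ pairs. Each call has $An$ *primary* trades of stake $2g$. The primary trades visit the pairs cyclically, continuing from one call to the next. After every $k$th primary trade we insert a *reset*, which restores every gap to $g$. There are at most $r$ resets.

*Primary trades.* In an idle call, $\psi=0$. In an active call, both cells of the visited pair have gap $g$. Let $o_1,o_2\in\{\pm1\}$ be their minimizing sides, and take
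$$\psi=(o_1\zeta_1-o_2\zeta_2)/2 .$$
Then $|\psi|\le1$ and $\|\psi\|=\sqrt k$, so we use length $\lceil\sqrt k\rceil$.

Whatever the sign, in one cell the smaller side minimum falls by $g$ and the larger rises by $g$. That cell now has gap $3g$. In the other cell the two side minima are exchanged. Hence $L^*$ falls by exactly $g$, and by one over the call.

*Resets.* Every gap is now $g$ or $3g$. All $4k$ inner pumps perform two calls simultaneously, with the same signs. These calls are active on the side with the larger minimum in each cell of gap $3g$, and idle everywhere else.

By Lemma 3, summed over the cells, every resulting trade satisfies $|\psi|\le L-L^*$ and leaves $L^*$ unchanged. All gaps return to $g$. This proves (P1) and (P2).

*Risk and cost.* The primary trades add $An^2(2g)^2=4/A$ to the risk of the inner pump. An inner trade of length $m$ yields a functional of norm at most $\sqrt{2k}\sqrt{4k}\,gm\le3kgm$. We give it length $\lceil3kg\rceil m\le7(n/r)m$. Likewise, the initial functional has norm at most $kg+3kg\|L_0'\|$, where $L_0'$ is that of the inner pump. The cost is therefore
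$$\mathcal O_{j,A}\big(n^2\sqrt k+(n/r)r^{\mu_j}\big)=\mathcal O_{j,A}\big(n^3r^{-1/2}+nr^{\mu_j-1}\big)=\mathcal O_{j,A}(n^{\mu_{j+1}}).\qquad■$$

### 4) The two lower bounds

Choose $j$ so that $\mu=\mu_j$ satisfies $1/\mu\ge2/5-\varepsilon$ and $\mu/(2\mu-1)\ge5/8-\varepsilon$. Take the pump of Lemma 4 with $A=256(j+1)$, whose risk is at most $1/64$. By Kolmogorov's inequality, $w$ leaves $[1/4,3/4]$ with probability at most $1/4$. Constants below depend only on $\varepsilon$.

*The term $T^{5/8-\varepsilon}$.* Let $\mathcal Z$ be one cell built from this pump, with scale $\delta=\lceil n^{\mu-1}\rceil$ and with $s=0$ initially. Repeat the following $n$ times.

1. Apply noise with $\psi=\zeta/2$ until the gap equals $2\delta$.
2. Perform one call, active only on the side with the larger minimum. The lengths of the trades are multiplied by $2\delta$.

By Lemma 3, (18) holds with $\kappa=0$, so $\Delta_T=0$.

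Under noise, the difference of the two side minima performs a simple random walk on the integers. Each execution of step 1 therefore takes at most $4\delta^2$ slots in expectation. We also halt if the number of noise slots reaches $16n\delta^2$, which has probability at most $1/4$. The total duration is then at most
$$16n\delta^2+\mathcal O(\delta n^\mu)\le Cn^{2\mu-1},$$
and all $n$ calls are completed with probability at least $1/2$.

The mean of the two side minima starts at $L_0^*$ and is always at least $L^*$. Noise leaves it unchanged, trades never increase it, and each completed call lowers it by $\delta/2$. Hence $L_0^*-\mathbb EL_T^*\ge n\delta/4\ge n^\mu/4$. Taking $n=\lfloor(T/C)^{1/(2\mu-1)}\rfloor$ in Lemma 2 gives $B=\Omega(T^{5/8-\varepsilon})$.

*The mismatch term.* For $\Delta<1$ this term is dominated by the first, so let $\Delta\ge1$. Take $\mathcal Z=\mathcal C$ and run the pump with every call active. Multiply its functionals by $\Delta/2$ and its lengths by $\lceil\Delta/2\rceil$. By (P1), (18) holds with $\kappa=\Delta/2$, so $\Delta_T\le\Delta$. The duration is at most $C'\Delta n^\mu$.

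Reducing $\Delta$ by a constant factor if necessary, we may take $n=\lfloor(T/(C'\Delta))^{1/\mu}\rfloor\ge1$. By (P2), $L_0^*-\mathbb EL_T^*\ge3n\Delta/8$. Lemma 2 gives
$$B=\Omega\big(\Delta(T/\Delta)^{1/\mu}\big)=\Omega\big(T^{2/5-\varepsilon}\Delta^{3/5+\varepsilon}\big).$$
The stronger of the two instances proves the theorem. ■
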